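# When Are Ramping Cuts Lift-and-Project Cuts? Rank Bounds for the Unit Commitment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knueven, Ostrowski, and Wang separate over the convex hull of a ramping-constrained generator with one linear program, and liken the resulting cuts to lift-and-project cuts. We ask how many rounds of lift-and-project that linear program is worth. Fix a generator with integer data and let the number of periods $T$ grow. If its start-up and shut-down limits lie within one ramp of minimum output, a number of rounds independent of $T$ yields the reserve-free convex hull. With reserves, the same rounds yield every cut in which a period's output and available power never have coefficients of opposite sign. If either limit is larger, and the operating range exceeds the sum of the ramp rates, then the lift-and-project rank and the Sherali–Adams level are $\Theta(T)$, with or without reserves. For an explicit range of limits, so are the split rank and the sum-of-squares degree. These lower bounds survive the addition of all cuts involving the power variables of $o(T)$ periods.

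## 1 Introduction

The unit commitment problem (UC) asks which generators should run in each period, and at what output, to serve demand at least cost. It is solved daily as a mixed-integer program, and its solution time depends heavily on how tightly each generator is modeled.

For a generator with ramping constraints, Knueven et al. (2017) and, independently, Frangioni and Gentile (2015) gave an extended formulation of the convex hull with $O(T^3)$ variables. Knueven et al. turn it into a cut-generating linear program for the standard 3-bin model, and compare its output to the lift-and-project cuts of Balas et al. (1993). They report that the cuts alternate in sign on the power variables. For long horizons they suggest separating over short rolling windows.

We take their comparison literally and ask how many rounds of lift-and-project it takes to produce these cuts. The answer depends on whether a generator may start up to, or shut down from, a level more than one ramp above its minimum output. If it may not, then every cut of the forms they report has rank bounded independently of $T$, however many periods it spans. If it may, and its operating range exceeds the sum of its ramp rates, then some alternating cut has rank linear in $T$. Rolling windows of length $o(T)$ do not change this.

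In Section 2 we review earlier work, fix the model, and state the results. Section 3 constructs an inequality of linear rank, and Section 4 concludes. The bounded-rank theorem is proved in Appendix A.

## 2 The Ramping Polytope and Its Relaxations

Rajan and Takriti (2005) described the convex hull of the minimum up/down time constraints. Damcı-Kurt et al. (2016) gave exponential families of ramping inequalities, and Pan and Guan (2016) described the ramping polytope for three periods. Pan and Guan (2017) gave descriptions for any horizon when ramping is one-sided, and for two special ramp rates. Tian et al. (2026) and Elgersma et al. (2026) give further inequalities and two-period hulls. Fattahi et al. (2017) strengthen UC with products of constraints and semidefinite relaxations. We know of no earlier nontrivial bound on the rank of the ramping polytope.

Linear rank is known for purpose-built polytopes. Cornuéjols and Li (2002) gave a mixed 0-1 example with exponentially many constraints. Dash and Dubey (2021) gave examples with linearly many constraints and no integer points. The relaxation studied here has $O(T)$ constraints, a banded matrix with bounded entries, and an integral projection onto its binary variables.

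### 2.1 3-bin Formulation

A generator has output limits $0\le\underline P<\overline P$, ramp rates $RU,RD\ge1$, start-up and shut-down limits $SU,SD\in[\underline P,\overline P]$, and minimum up and down times $UT,DT\ge1$. All data are integers. The *status variables* $u_t,v_t,w_t$ indicate being on, starting up, and shutting down. The *power variables* $p_t,\bar p_t$ are output and available power. For $t\in[T]:=\{1,\dots,T\}$,

$$u_t-u_{t-1}=v_t-w_t, \tag{1a}$$

$$\sum_{i=t-UT+1}^t v_i\le u_t,\qquad \sum_{i=t-DT+1}^t w_i\le 1-u_t, \tag{1b}$$

$$\underline Pu_t\le p_t\le\bar p_t\le\overline Pu_t, \tag{1c}$$

$$\bar p_t-p_{t-1}\le RU\,u_{t-1}+SU\,v_t, \tag{1d}$$

$$\bar p_{t-1}-p_t\le RD\,u_t+SD\,w_t. \tag{1e}$$

The generator is initially off or at minimum output, and is free to switch. That is, $u_0\in\{0,1\}$ is given, $p_0=\bar p_0=\underline Pu_0$, and $v_t=w_t=0$ for $t\le0$.

Let $R$ be the polytope defined by (1) with status variables in $[0,1]$, and let $\Pi$ be its set of points with binary status. The *ramping polytope* is $\operatorname{conv}(\Pi)$. Imposing $\bar p=p$ gives the *reserve-free* sets $R^\circ$ and $\Pi^\circ$. Throughout,

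$$q_t=p_t-\underline Pu_t,\quad C=\overline P-\underline P,\quad \alpha=SU-\underline P,\quad \sigma=SD-\underline P,\quad \delta=\gcd(RU,RD).$$

An inequality is *$k$-sparse* if it involves the power variables of at most $k$ periods. It may involve any status variables. For $k\ge2$, a *$k$-sparse strengthening* is a polytope $Q$ obtained from $R$ (or $R^\circ$) by adding finitely many rational $k$-sparse inequalities valid for $\Pi$ (or $\Pi^\circ$). We write its constraints as $f_i\ge0$, counting each equation twice and including $1\ge0$. All of them are $k$-sparse.

### 2.2 Four Measures of Rank

The *lift-and-project closure* $\mathcal L(Q)$ is the intersection, over all status variables $y$, of $\operatorname{conv}\big((Q\cap\{y=0\})\cup(Q\cap\{y=1\})\big)$. The *split closure* $\mathcal S(Q)$ uses instead all disjunctions $\varphi\le0$ or $\varphi\ge1$, where $\varphi$ is an affine function of the status variables with integer coefficients. For a rational polytope finitely many splits suffice (Cook et al. 1990, Averkov 2012). The *lift-and-project rank* and the *split rank* count the iterations needed to reach the convex hull.

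By linear programming duality, $f\ge0$ is valid for the level-$j$ relaxation of Sherali and Adams (1994) exactly when, for binary status,

$$f=\sum\tau f_i. \tag{2}$$

Here each $\tau$ is a nonnegative multiple of a product of at most $j$ factors $y$ or $1-y$. A *sum-of-squares certificate of degree $d$* is an identity on the feasible set

$$f=\sum_J \varsigma_J\prod_{i\in J}f_i, \tag{3}$$

where each $J$ is a multiset, each $\varsigma_J$ is a sum of squares of polynomials in all variables, and each term has degree at most $d$. This includes the certificates of Lasserre (2001). The *Sherali–Adams level* and the *sum-of-squares degree* of $Q$ are the least $j$ and $d$ that certify every valid inequality.

Binary $u$ forces binary $v$ and $w$, so the lift-and-project rank is at most $T$. It bounds the split rank and the Sherali–Adams level from above (Balas et al. 1993). Since (2) is a special case of (3), all four measures are at most $T+1$.

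### 2.3 The Threshold

**Theorem 1.** *Suppose $\alpha\le RU$ and $\sigma\le RD$, and let $r=1+3(UT+1)\lceil C/\delta\rceil$. Then for every $T$:*

*(a) $\mathcal L^r(R^\circ)=\operatorname{conv}(\Pi^\circ)$.*

*(b) If an inequality is valid for $\Pi$, and in no period do the coefficients of $p_t$ and $\bar p_t$ have opposite signs, then it is valid for $\mathcal L^r(R)$.*

*When $SU=SD=\underline P$, the factor 3 in $r$ may be dropped.*

*Proof.* See Appendix A. □

**Remark 1.** The test generators of Knueven et al. (2017) have $SU=SD=\underline P$. Each cut form they report, their (24)–(31), uses at most one power variable per period, so Theorem 1(b) covers all of these forms.

**Theorem 2.** *Fix a generator. There are constants $c_1,c_2>0$ such that the following hold for all $T$, all $k\ge2$, and every $k$-sparse strengthening $Q$ of $R$ or $R^\circ$.*

*(a) If $C>RU+RD$, and either $\sigma>RD$ or $\alpha>RU$, then the lift-and-project rank and the Sherali–Adams level of $Q$ are at least $c_1T-c_2k$.*

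*(b) If $RD<\sigma<C-RU+\delta$ or $RU<\alpha<C-RD+\delta$, then all four measures of $Q$ are at least $c_1T-c_2k$.*

*Proof.* See Section 3. □

When $RU=RD$, the condition in (b) says that $SU$ or $SD$ lies strictly between $\underline P+RU$ and $\overline P$. Together the theorems give a sharp threshold.

**Corollary 1.** *Fix a generator with $C>RU+RD$. As $T\to\infty$, the lift-and-project rank and the Sherali–Adams level of $R^\circ$ are $O(1)$ if $SU\le\underline P+RU$ and $SD\le\underline P+RD$, and are $\Theta(T)$ otherwise.*

**Remark 2.** Both sides of the threshold appear in the literature. Pan and Guan (2017) and Elgersma et al. (2026) assume the first. Pan and Guan (2016) and Knueven et al. (2017) also allow the second, which for the generators of Corollary 1 includes $SU=SD=\overline P$.

## 3 A Ramping Inequality of Linear Rank

We build a long schedule that ramps at full speed in every period and has $n$ optional outages. One inequality will be tight whether or not an outage occurs. Near the end of the schedule, however, its proof must use ramp-down constraints if no outage has occurred and ramp-up constraints otherwise. A derivation must therefore detect whether any of the $n$ outages occurs.

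We treat the conditions on $\sigma$. Our schedules begin and end with the generator off, so reading them backwards, which exchanges (1d) and (1e), handles the conditions on $\alpha$.

### 3.1 The Construction

Let $N=(RU+RD)/\delta$, $\rho=RU+RD-\delta$, and

$$\omega_s=(s\cdot RU)\bmod(RU+RD).$$

This sequence has period $N$, takes each multiple of $\delta$ in $[0,\rho]$ once per cycle, and has $\omega_{N-1}=RD$. Step $s$, from $s-1$ to $s$, is *up* if $\omega$ rises by $RU$ and *down* if it falls by $RD$. Steps at multiples of $N$ are down.

Put $\ell=N(C+UT+DT)$, $M_0=(2n+1)\ell+N\lceil k/2\rceil$, and $m'=\min(\sigma-RD,\,C-\rho)$. There are two cases.

- **Case A:** $\sigma-RD<C-\rho$. Set $M=M_0-1$ and $m=m'$.
- **Case B:** $\sigma-RD\ge C-\rho$. Set $M=M_0$ and $m=C-RU-RD$. Redefine $\omega_M=RU+RD$, so that step $M$ is up.

The hypothesis of Theorem 2(b) gives Case A. Under either hypothesis,

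$$1\le m\le m',\qquad m+1+\rho\le C. \tag{4}$$

Keep the generator off for the first $DT$ periods, and renumber so that the next period is $s=-C-1$. For $z\in\{0,1\}^n$, *commitment $z$* is on from $-C-1$ through $M$ in Case A, and through $M+C$ in Case B, except that it is off on the block $[(2i-1)\ell,\,2i\ell-1]$ whenever $z_i=1$. It is off afterwards.

These commitments respect $UT$ and $DT$. Each status variable is constant or an affine function of a single $z_i$. We take the largest $n$ with $M_0+2C+DT+3\le T$, so that

$$n\ge\frac{T-Nk/2}{2\ell}-O(1). \tag{5}$$

It suffices to prove the lower bound $n$, and we may assume $n\ge1$.

Let $K$ be $RU$ times the number of up steps in $[1,M]$, and let $\beta$ be $RU$ times the number in $[1,\ell]$. With $|z|=\sum_i z_i$, define

$$h=K+m-(\beta-m'+m)|z|-q_0-\sum_{\text{up }s\in[1,M]}(q_s-q_{s-1}). \tag{6}$$

**Lemma 1.** *Every point of $\Pi$ with one of these commitments satisfies $h\ge0$.*

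*Proof.* Write $x_s=q_s-\omega_s$ for the on periods in $[0,M]$. By the ramping constraints, $x$ cannot rise across an up step or fall across a down step. The steps entering and leaving a block are down, so

$$h=m+(m'-m)|z|-Y,\qquad Y=x_0+\sum_{\text{up }s,\ u_s=1}(x_s-x_{s-1}).$$

Moreover $Y\le x_s$ for every $s\in[0,M]$ in the first on interval.

If $z=0$, then $x_M\le m$, by the shut-down limit in Case A and by $q_M\le C$ in Case B. If $z\ne0$, the first on interval ends where $\omega=RD$ and contains a period where $\omega=\rho$. Hence $Y\le m'\le m+(m'-m)|z|$. □

These commitments are singled out by fixing $u$ outside the blocks and forbidding switches within each block. Add to $h$ a large multiple of the number of violated fixings. This makes $h\ge0$ valid for all of $\Pi$ and changes nothing on these commitments.

For example, when $RU=RD=2$, $\sigma=3$, and $C=4$, the inequality reads, on these commitments,

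$$q_1-q_2+q_3-\dots+q_M\le 2+\sum_{s=1}^M u_s.$$

### 3.2 What Sparse Inequalities Can See

The *tail* consists of the $H=M-2n\ell$ steps $2n\ell+1,\dots,M$. We define sets $X_z\subset\Pi^\circ$, each consisting of at most $H$ points with commitment $z$.

- $X_0$ contains the point $\xi$ with $x=m$ on $[0,M]$. For each up step $s$ of the tail, it also contains $\xi$ with output raised by 1 on $[0,s-1]$.
- For $z\ne0$, $X_z$ contains one point for each down step $s$ of the tail. This point has $x=m'$ on the first on interval, $x=0$ in later on periods before $s$, and $x=1$ on $[s,M]$.

Before period 0, $q$ climbs from 0 by one unit per period and then stays at $m$ (for $z=0$) or $m'$ (for $z\neq0$). In Case B, $q$ falls by one unit per period after $M$ until it reaches 0.

All these points are feasible, by (4) and the definition of $m'$. The formula for $h$ in Lemma 1 shows that $h$ vanishes on $X_0$ and on $X_{e_i}$ for each unit vector $e_i$. In Case A it vanishes on every $X_z$.

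For an affine function $f$, let $\Psi_s(f)$ be the sum of its coefficients on the power variables of periods $0,\dots,s-1$. Fix a down step $s^*$ of the tail and put $\Psi=\Psi_{s^*}$. Let $\xi'$ be $\xi$ with output lowered by 1 on $[0,s^*-1]$, which is feasible because $m\ge1$. Then

$$\Psi(f)=f(\xi)-f(\xi'),\qquad \Psi(h)=-1.$$

We write $f(X)$ for the sum of $f$ over a set $X$.

**Lemma 2.** *For each $k$-sparse inequality $f\ge0$ valid for $\Pi^\circ$, there is a number $\theta(f)$ such that*

$$|\Psi(f)-\theta(f)|\le f(X_0),\qquad |\theta(f)|\le f(X_z)\quad\text{for all }z\ne0.$$

*Proof.* In each full cycle, the periods with $\omega=0$ and $\omega=\rho$ lie between an up step and a down step. More than $k$ such periods have both steps in the tail, so $f$ involves no power variable from one of them. Thus the tail has adjacent steps, $s$ up and $s'$ down, with $\Psi_s(f)=\Psi_{s'}(f)$.

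Set $\theta(f)=\Psi(f)-\Psi_{s'}(f)$. Then $\Psi(f)-\theta(f)=\Psi_s(f)$ is a difference of two values of $f$ on $X_0$. Likewise, $\theta(f)$ is the difference of the values of $f$ at the points of $X_z$ indexed by $s'$ and $s^*$. All these values are nonnegative. □

### 3.3 Proof of Theorem 2

**Sherali–Adams and lift-and-project (both cases).** Let $j<n$. For a function $F$ on $\Pi^\circ$, define

$$\Lambda(F)=F(X_0)+\frac1{n-j}\sum_{i=1}^nF(X_{e_i})+F(\xi)-F(\xi').$$

Consider a term $\tau f$ of (2). If $\tau$ vanishes at commitment $0$, then $\Lambda(\tau f)\ge0$. Otherwise scale $\tau$ to equal 1 there. It has at most $j$ factors, so it also equals 1 at $n-j$ or more of the commitments $e_i$. By Lemma 2,

$$\Lambda(\tau f)\ge|\Psi(f)-\theta(f)|+|\theta(f)|+\Psi(f)\ge0.$$

But $\Lambda(h)=-1$, so $h$ has no representation (2). The Sherali–Adams level is therefore at least $n$, and so is the lift-and-project rank.

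**Remark 3.** The violation does not vanish with $T$. If $j\le n/2$, then $\Lambda(1)\le3H$, so a representation of $h+\varepsilon$ requires $\varepsilon\ge1/(3H)$. The number $H$ depends only on $k$ and the generator.

**Split rank (Case A).** The argument uses the fact that a useful split must place all tight points on its two boundary hyperplanes. This idea goes back to Cook et al. (1990) and was developed by Basu et al. (2012).

We prove the following by induction on $j$. *If $A\subseteq[n]$ has $|A|>j$, and $f\ge0$ is valid for $\mathcal S^j(Q)$ and vanishes on $X_z$ for every $z$ supported in $A$, then $\Psi(f)=0$.*

For $j=0$, $f$ is a nonnegative combination of constraints of $Q$. Each constraint used vanishes on $X_0$ and on some $X_{e_i}$, so Lemma 2 gives $\Psi(f)=0$.

For $j>0$, let $P=\mathcal S^{j-1}(Q)$. Then $f$ is a sum of inequalities, each valid on both sides of one split of $P$. Each summand vanishes on the given sets $X_z$, so we may assume that $f$ is a single summand. Write its split as $\varphi\le0$ or $\varphi\ge1$, with commitment $0$ on the first side. Below, $z$ ranges over vectors supported in $A$.

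By Farkas' lemma, $f'=f+\mu\varphi\ge0$ is valid for $P$ for some $\mu\ge0$. Clearly $\Psi(f')=\Psi(f)$. Whenever $\varphi(z)\le0$, we have $0\le f'=\mu\varphi(z)\le0$ on $X_z$. If $\mu=0$, or if $\varphi(z)\le 0$ for all $z$, the induction hypothesis applies to $f'$. Otherwise $\varphi(z)\le0$ implies $\varphi(z)=0$.

The same argument on the second side either finishes the induction step or shows that $\varphi(z)\ge1$ implies $\varphi(z)=1$. In the remaining case $\varphi$ is affine, nonconstant, $\{0,1\}$-valued on the subcube, and zero at $0$. Hence $\varphi(z)=z_i$ for some $i\in A$, and the induction hypothesis applies to $f'$ and $A\setminus\{i\}$.

Since $h$ vanishes on every $X_z$ and $\Psi(h)=-1$, the inequality $h\ge0$ is not valid for $\mathcal S^{n-1}(Q)$.

**Sum-of-squares degree (Case A).** Obtain $\xi(z)$ from $\xi$ as follows. For each $i$ with $z_i=1$, switch off block $i$, restart with $x=0$, and raise $x$ by 1 at each of the next $m$ down steps. Since $m<\ell/N$, this change is confined to $[(2i-1)\ell,\,(2i+1)\ell-1]$. So $\xi(z)$ is feasible, is affine in $z$, and satisfies $h(\xi(z))=0$.

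Suppose $h$ has a certificate (3) of degree $d$. Every term is nonnegative at $\xi(z)$, and so vanishes there. For each occurrence of a constraint $f_i$ in a term, delete that factor and evaluate the rest at $\xi(z)$. Let $\lambda_i(z)\ge0$ be the sum of the results. It is a polynomial in $z$ of degree less than $d$.

Let $\zeta\in\Pi^\circ$ have commitment $z$. Differentiate (3) at $\xi(z)$ along the feasible segment to $\zeta$. The derivative of $\varsigma_J$ contributes nothing, since either its accompanying product vanishes or $\varsigma_J$ is at its minimum value 0. Using $\lambda_i(z)f_i(\xi(z))=0$, we obtain

$$h(\zeta)=\sum_i\lambda_i(z)f_i(\zeta). \tag{7}$$

Hence $\lambda_i(z)>0$ implies $f_i(X_z)=0$.

By Lemma 2, the polynomial $\sum_i\theta(f_i)\lambda_i(z)$ vanishes at every binary $z\ne0$. At $z=0$ it equals $\sum_i\lambda_i(0)\Psi(f_i)$, which is $h(\xi)-h(\xi')=-1$ by (7). Its multilinear reduction is therefore $-\prod_{i=1}^n(1-z_i)$, and so $d>n$. □

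### 3.4 Reflections

Cuts from a rolling window of $k$ periods are $k$-sparse. When $RU=RD$ we have $N=2$, and (5) becomes $(T-k)/(2\ell)-O(1)$. For such generators covered by Theorem 2, linear rank thus survives exact separation over windows covering any fixed fraction, less than one, of the horizon.

Our constants are crude. The results describe growth in $T$ and make no prediction for a 24-period instance.

## 4 Conclusion

For a reserve-free generator whose operating range exceeds the sum of its ramp rates, the lift-and-project rank is either bounded or linear in the horizon, and the start-up and shut-down limits decide which. In the linear case, one polynomial-size cut-generating linear program yields cuts that the Sherali–Adams hierarchy reaches only at exponential size.

Two cases remain open. Below the threshold, we have no bound independent of $T$ for reserve inequalities in which $p_t$ and $\bar p_t$ have opposite signs. Above it, we have determined the split rank and the sum-of-squares degree only in the range of Theorem 2(b).

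## References

Averkov G (2012) On finitely generated closures in the theory of cutting planes. *Discrete Optimization* 9(4):209–215.

Balas E, Ceria S, Cornuéjols G (1993) A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming* 58:295–324.

Basu A, Cornuéjols G, Margot F (2012) Intersection cuts with infinite split rank. *Mathematics of Operations Research* 37(1):21–40.

Cook W, Kannan R, Schrijver A (1990) Chvátal closures for mixed integer programming problems. *Mathematical Programming* 47:155–174.

Cornuéjols G, Li Y (2002) On the rank of mixed 0,1 polyhedra. *Mathematical Programming* 91:391–397.

Damcı-Kurt P, Küçükyavuz S, Rajan D, Atamtürk A (2016) A polyhedral study of production ramping. *Mathematical Programming* 158:175–205.

Dash S, Dubey Y (2021) On polytopes with linear rank with respect to generalizations of the split closure. Optimization Online.

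Elgersma MB, Aardal KI, de Weerdt MM, Morales-España G (2026) Tight formulations for unit commitment with different levels of details, Part I: Models and theoretical insights. arXiv:2607.07421.

Fattahi S, Ashraphijuo M, Lavaei J, Atamtürk A (2017) Conic relaxations of the unit commitment problem. *Energy* 134:1079–1095.

Frangioni A, Gentile C (2015) New MIP formulations for the single-unit commitment problems with ramping constraints. IASI Research Report 15-06.

Fujishige S (2005) *Submodular Functions and Optimization*, 2nd edition (Elsevier).

Knueven B, Ostrowski J, Wang J (2017) The ramping polytope and cut generation for the unit commitment problem. Manuscript of July 14, 2017.

Lasserre JB (2001) Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization* 11(3):796–817.

Mukhi K, Loho G, Abate A (2025) Exact characterization of aggregate flexibility via generalized polymatroids. arXiv preprint.

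Pan K, Guan Y (2016) A polyhedral study of the integrated minimum-up/-down time and ramping polytope. arXiv:1604.02184.

Pan K, Guan Y (2017) Convex hulls for the unit commitment polytope. arXiv:1701.08943.

Rajan D, Takriti S (2005) Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628.

Sherali HD, Adams WP (1994) A hierarchy of relaxations and convex hull characterizations for mixed-integer zero-one programming problems. *Discrete Applied Mathematics* 52(1):83–106.

Tian B, Pan K, Li CL (2026) A polyhedral study on unit commitment with a single type of binary variables. arXiv:2602.22058.

## A Bounded Rank Below the Threshold

We return to periods $1,\dots,T$ and assume $\alpha\le RU$ and $\sigma\le RD$. Recall that $q_0=0$, and set $q_{T+1}=0$ and $\Delta_t=q_t-q_{t-1}$.

For a feasible commitment $u$, let $\operatorname{cap}_t(u)=0$ if $u_t=0$. Otherwise let it be the least of $C$, of $\alpha$ if $v_t=1$, and of $\sigma$ if $t<T$ and $w_{t+1}=1$. By our assumption, start-ups and shut-downs obey the ordinary ramp limits. The reserve-free dispatch polytope is therefore

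$$D(u)=\{q\mid 0\le q_t\le\operatorname{cap}_t(u),\ -RD\le\Delta_t\le RU\ \text{ for }t\in[T]\}.$$

We use three facts.

**(F1)** Let $F$ be a face of $R^\circ$ obtained by fixing some $u_t$ at 0 or 1. Suppose an inequality holds on $\mathcal L^j(R^\circ)\cap F'$ for every face $F'$ obtained from $F$ by fixing $i$ further given variables. Then it holds on $\mathcal L^{j+i}(R^\circ)\cap F$. This follows by applying the definition of $\mathcal L$ once per variable.

**(F2)** On $R^\circ$, $u_{t-1}=0$ implies $q_t\le\alpha$, and $u_{t+1}=0$ implies $q_t\le\sigma$. These follow from (1d) with $v_t=u_t$, and from (1e) with $w_{t+1}=u_t$.

**(F3)** On $\mathcal L(R^\circ)$ we have $-RD\le\Delta_t\le RU$ for $t\in[T]$. Indeed, $u_t=0$ gives $\Delta_t\le0$, and $u_t=1$ gives $\Delta_t\le RU\,u_{t-1}+\alpha(1-u_{t-1})$. Similarly, $u_{t-1}=0$ gives $-\Delta_t\le0$, and $u_{t-1}=1$ gives $-\Delta_t\le RD\,u_t+\sigma(1-u_t)$.

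### A.1 Decomposing the Status Variables

A *window* is an interval $J=[s,t]\subseteq[0,T]$ with $t-s\le UT$. Put $\eta_J=u_t-\sum_{i=s+1}^tv_i$. Such terms appear in the inequalities of Pan and Guan (2016, 2017). If $u$ is binary on $J$, then by (1a) and (1b), $\eta_J$ is 1 when the generator is on throughout $J$ and 0 otherwise.

**Lemma 3.** *The status vector of any point of $R^\circ$ is the mean of a random feasible commitment such that every interval $I\subseteq[0,T]$ contains a window $J$ with $\Pr(\text{on throughout }I)=\eta_J$.*

*Proof.* We match shut-downs to start-ups using a stack, which initially holds mass $u_0$ with label 0. At step $t=1,\dots,T$, push mass $v_{t-UT}$ with label $t-UT$, and then pop mass $w_t$ from the top. Assign popped mass with label $a$ to the interval $[a,t-1]$. After step $t$ the stack holds $u_t-\sum_{i=t-UT+1}^tv_i\ge0$, so every pop is possible. Finally, assign all remaining mass with label $a$, including start-ups not yet pushed, to $[a,T]$.

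The resulting weights $\gamma_{[a,b]}$ reproduce $(u,v,w)$ and use only intervals that respect $UT$. They also satisfy

$$\sum_{a\le t\le b+DT}\gamma_{[a,b]}=u_t+\sum_{i=t-DT+1}^tw_i\le1,\qquad 0\le t\le T.$$

This is the interval packing system used by Knueven et al. (2017). Its columns have consecutive ones, so it is integral, and $\gamma$ is a mean of feasible commitments.

If $I$ is a window, take $J=I$. Otherwise let $I=[i,j]$. The probability of being on throughout $I$ is the mass that is in the stack after step $i+UT$ and is still there after step $j$. That mass is the smallest stack size over these steps, namely $\min_{i+UT\le t\le j}\eta_{[t-UT,t]}$. □

### A.2 Excursions

Fix $S\subseteq[T+1]$, and build a walk $W$ with unit steps starting at 0. The transition from period $t-1$ to period $t$ becomes $RU$ up steps if $t\in S$, and $RD$ down steps otherwise. Transition $T+1$ uses $C$ steps in the corresponding direction.

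Identify each period with its position in the walk, and extend $q$ to all positions by linear interpolation. Then $\sum_{t\in S}\Delta_t$ is the total change in $q$ over the up steps. By (F3) and $0\le q_T\le C$, on $\mathcal L(R^\circ)$,

$$q\ge0,\quad q\text{ rises by at most 1 on an up step},\quad q\text{ falls by at most 1 on a down step}. \tag{8}$$

An *excursion* $E=(a,b)$ is a pair of positions with $b\ge a+2$ and $W_a=W_b<W_i$ for all $a<i<b$. Its *base* is $W_a$. Its periods are those strictly between $a$ and $b$, and for each of them we put $d_t=W_t-W_a$. The walk turns only at periods, so the highest point of $E$ is a period. Call $E$ *low* if all its $d_t$ are at most $C$.

For low $E$, let $I(E)$ be the interval of its periods, extended as follows:

- by one period on the left, if its first period $t$ has $d_t>\alpha$;
- by one period on the right, if its last period $t$ has $d_t>\sigma$ and $t<T$.

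If the generator is on throughout $I(E)$, then $d_t\le\operatorname{cap}_t(u)$ for all periods of $E$.

**Lemma 4.** *For a feasible commitment $u$, the maximum of $\sum_{t\in S}\Delta_t$ over $D(u)$ is at least the number of low excursions $E$ for which $u$ is on throughout $I(E)$.*

*Proof.* Let $q_t$ count those excursions having $t$ as a period. They have distinct bases in $[W_t-\operatorname{cap}_t(u),\,W_t-1]$, so $q_t\le\operatorname{cap}_t(u)$. Each up step opens at most one excursion, and each down step closes at most one. Hence $q\in D(u)$, and $\sum_{t\in S}\Delta_t$ counts each of these excursions once. □

**Lemma 5.** *For each low $E$ choose a window $J(E)\subseteq I(E)$ that depends only on $I(E)$. Then $\mathcal L^r(R^\circ)$ satisfies*

$$\sum_{t\in S}\Delta_t\le\sum_{E\text{ low}}\eta_{J(E)}. \tag{9}$$

*Proof.* Put $\eta_E=\eta_{J(E)}$ for low $E$. For the other excursions put $\eta_E=0$ and $J(E)=\emptyset$. Let $\Phi_E$ be $\sum_{E'\subseteq E}\eta_{E'}$ minus the total change in $q$ over the up steps of $E$.

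*Claim.* Let $E=(a,b)$, and let $F$ be a face as in (F1). Suppose that along every chain of nested excursions contained in $E$, including $E$ itself, the windows together have at most $j$ periods not fixed in $F$. Then on $\mathcal L^{j+1}(R^\circ)\cap F$:

(i) $\Phi_E\ge0$;

(ii) $\Phi_E\ge q_a-q_b$;

(iii) $\Phi_E\ge q_a-(\kappa-d_t)^+$, for every period $t$ of $E$ and every constant $\kappa\ge0$ such that $q_t\le\kappa$ on $F$.

We use induction on $b-a$. By (F1) we may assume that $u$ is fixed on $J(E)$, decreasing $j$ accordingly. Then $\eta_E$ is constantly 0 or 1 on $F$. The positions from $a+1$ to $b-1$ are tiled by consecutive excursions $E_1,\dots,E_\nu$ of base $W_a+1$, possibly none, and

$$\Phi_E=\eta_E-(q_{a+1}-q_a)+\sum_i\Phi_{E_i}.$$

Applying (i) to every $E_i$, or (ii) to every $E_i$, gives

$$\Phi_E\ge\eta_E-(q_{a+1}-q_a),\qquad \Phi_E\ge\eta_E+q_a-q_{b-1}. \tag{10}$$

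Given $t$ and $\kappa$ as in (iii), apply (ii) to the $E_i$ before $t$ and (i) to those after $t$. Apply (iii) to the $E_i$ having $t$ as a period. If there is none, then $d_t=1$ and we use $q_t\le\kappa$. In either case,

$$\Phi_E\ge\eta_E+q_a-(\kappa-d_t+1)^+. \tag{11}$$

If $\eta_E=1$, then (i)–(iii) follow from (8), (10), and (11).

If $\eta_E=0$, then some period $t$ of $E$ satisfies $q_t\le\kappa$ on $F$ for an integer $\kappa<d_t$. When $E$ is not low, take its highest period and $\kappa=C$. When $E$ is low, some period of $I(E)$ is fixed off. If it is a period of $E$, take $\kappa=0$. Otherwise it is one of the two added periods, and (F2) gives $\kappa=\alpha$ or $\kappa=\sigma$ at its neighbor in $E$. Now (11) gives $\Phi_E\ge q_a$, which implies (i)–(iii). This proves the claim.

Next we bound $j$ when nothing is fixed. A maximal chain of nested low excursions surrounds a peak at some level $W^*\equiv0\pmod\delta$. Its bases are consecutive integers in $[W^*-C,\,W^*-1]$.

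Consider consecutive members with bases $c-1$ and $c$. All periods in $[T]$ lie at levels divisible by $\delta$, so the two members have the same periods unless $c\equiv0$. They then have the same interval $I(\cdot)$ unless $c\equiv-\alpha$ or $c\equiv-\sigma\pmod\delta$. The first congruence holds at most $\lceil C/\delta\rceil-1$ times along the chain, and each of the others at most $\lceil C/\delta\rceil$ times.

A chain therefore has at most $3\lceil C/\delta\rceil$ distinct windows, and at most $\lceil C/\delta\rceil$ if $\alpha=\sigma=0$. Each window has at most $UT+1$ periods. So (i) and (ii) hold on $\mathcal L^r(R^\circ)$ for every excursion.

Finally, let $i^*$ be a position where $W$ is lowest. Before $i^*$ the walk consists of maximal excursions and down steps. After $i^*$ it consists of maximal excursions and up steps. Apply (i) to the excursions before $i^*$ and (ii) to those after it. The changes in $q$ after $i^*$ telescope, giving

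$$\sum_{t\in S}\Delta_t\le\sum_E\eta_E+q_{T+1}-q_{i^*}\le\sum_E\eta_E.\qquad\square$$

### A.3 Proof of Theorem 1

We use the edge characterization of base polytopes (Fujishige 2005, Section 17). If a polytope lies in the hyperplane $\sum_t\Delta_t=0$ and each of its edges is parallel to some $e_s-e_t$, then within that hyperplane it is defined by upper bounds on the sums $\sum_{t\in S}\Delta_t$. Mukhi et al. (2025) use the same polymatroid structure to aggregate storage devices.

**(a)** Take a point of $\mathcal L^r(R^\circ)$. Let $\mu$ be the distribution from Lemma 3, and let $D=\sum_u\mu(u)D(u)$.

The constraints of $D(u)$ bound single coordinates and consecutive differences. Every edge of $D(u)$ is therefore parallel to the indicator vector of an interval, which is some $e_s-e_t$ in the coordinates $\Delta$. Each edge of a Minkowski sum is parallel to an edge of a summand, so the characterization applies to $D$.

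For any $S$, choose the windows $J(E)$ by Lemma 3. Lemmas 5 and 4 show that our point satisfies

$$\sum_{t\in S}\Delta_t\le\sum_{E\text{ low}}\Pr\big(\text{on throughout }I(E)\big)\le\sum_u\mu(u)\max_{D(u)}\sum_{t\in S}\Delta_t=\max_D\sum_{t\in S}\Delta_t.$$

Hence $q\in D$, and the point lies in $\operatorname{conv}(\Pi^\circ)$. The reverse inclusion always holds.

**(b)** Let $f\ge0$ be such an inequality, and let $f^\circ$ be its restriction to $\bar p=p$. By the sign condition there are constants $\vartheta_t\in[0,1]$ such that

$$f(p,\bar p,u,v,w)=f^\circ(p',u,v,w),\qquad p'_t=(1-\vartheta_t)p_t+\vartheta_t\bar p_t.$$

On $R$ we have $p\le p'\le\bar p$, so by (1c)–(1e) the map $(p,\bar p)\mapsto(p',p')$ sends $R$ into $R^\circ$. This map is linear and fixes the status variables, so it sends $\mathcal L^r(R)$ into $\mathcal L^r(R^\circ)=\operatorname{conv}(\Pi^\circ)$. There $f^\circ\ge0$ holds, because $\Pi^\circ\subseteq\Pi$. □
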